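# A least-squares proof of asymptotic social learning with heterogeneous agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study agents that choose, one after another, between two equiprobable hypotheses. Each agent sees all earlier decisions and a private signal. The signals are conditionally independent and identically distributed, with different distributions under the two hypotheses. Independently, and with a known probability smaller than one, each agent is irrational and decides by a coin toss. The theorem of Wang and Djurić states that the expected social belief in the true hypothesis tends to one in two cases. In the first, the rational agents pick the more probable hypothesis and the log-likelihood ratio is unbounded (on both sides). In the second, they draw their decisions from their posteriors. We give a short proof that covers both cases. It compares the social belief with one linear estimate of the state, and it needs neither martingale convergence nor the recursion for the social belief. We also show that, when irrational agents are present, one-sided unboundedness is not enough in the first case.

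**Keywords:** social learning, Bayesian learning, irrational agents, random/deterministic decision making, mean square error

## 1. Introduction

A basic question about social learning is whether a public record of decisions eventually reveals the state of nature. A decision keeps at most one bit of a private signal, and it keeps nothing once an information cascade has begun [1, 2]. The record is harder to read when some of its entries come from agents that act at random and cannot be identified.

This setting was analyzed by Wang and Djurić in [3]. Their main result [3, Theorem 2] is that the expected social belief converges to the truth under a deterministic policy with an unbounded log-likelihood ratio (LLR), and under a random policy with no condition on the range of the LLR. Their argument computes the expected increment of the belief from Bayes' recursion and shows, for each policy, that the action likelihoods differ. It then passes from individual decision sequences to a sum over all of them, a step that requires a uniform estimate not given there. The random policy was also studied in [4], and a related quantal response model in [5].

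Two general methods are available for results of this kind. In [6], the public likelihood ratio is shown to converge as a martingale, and its possible limits are identified from the belief dynamics. This method accommodates noise agents, and it was applied to randomly flipped decisions in [7]. In [8, 9], an agent imitates a predecessor and improves on that decision with its own signal. Plain imitation loses accuracy when the record is noisy. In [10], the method was extended to garbled records by debiasing and averaging the decisions of many predecessors.

Our proof follows one sequence of numbers, the mean square error of the social belief. We show that (1) each decision lowers this error by at least the square of its correlation with the preceding estimation error, and (2) this correlation bounds the value of one private signal. The value of a signal must therefore vanish, which is possible only if the uncertainty does. We do not compute action likelihoods, construct a limiting belief, or debias past decisions. Convergence to the wrong hypothesis needs no separate exclusion, and each policy requires only a two-line check.

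The ingredients have precedents. Step (1) is the energy increment argument familiar from [11]. Writing a monotone rule as the derivative of a convex function comes from the theory of scoring rules [12]. The use of continuity and compactness to bound the value of a signal away from zero follows [9, 10], and an improvement in mean square error by averaging observations appears in [10, Example 5]. Our contribution is to join steps (1) and (2), which gives a direct proof of the theorem of [3] for both policies. No result of the cited papers is used in the proof.

Section 2 sets up the model, and Section 3 describes the policies. The proof occupies Section 4. Section 5 discusses three data models, and Section 6 concludes.

## 2. Problem formulation

Let $\theta\in\{0,1\}$ be the index of the true hypothesis $\mathcal H_\theta$, with $P(\theta=1)=1/2$. Given $\theta$, the agents $A_1,A_2,\dots$ receive independent signals $y_1,y_2,\dots$ with density $\phi_\theta$. Densities are taken with respect to a $\sigma$-finite measure, written $dy$, so discrete signals are included. Throughout, $\phi_0$ and $\phi_1$ define different distributions. We say that the LLR is *unbounded on both sides* if

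$$
\{\phi_1>K\phi_0\}\ \text{ and }\ \{\phi_0>K\phi_1\}\ \text{ have positive measure for every } K>0. \tag{1}
$$

Agent $A_n$ observes $y_n$ and the earlier decisions $\alpha_{1:n-1}$, and it announces $\alpha_n\in\{0,1\}$. With probability $\xi\in[0,1)$ it is irrational and draws $\alpha_n\sim\mathrm{Ber}(\eta)$, where $\eta\in(0,1)$. The types and coin tosses are independent of one another, of the state and of the signals. The model is known to all agents, but the realized types are not public. The social and private beliefs are

$$
\pi_n=P(\theta=1\mid\alpha_{1:n}),\qquad \beta_n=P(\theta=1\mid\alpha_{1:n-1},y_n),
$$

with $\pi_0=1/2$. The expectation $\mathbb E$ averages over $\theta$ as well, and $\mathbb E_k$ denotes expectation under $\mathcal H_k$.

For $x\in[0,1]$, let $B_x$ be the posterior obtained from the prior $x$ and one signal, that is,

$$
B_x=\frac{x\phi_1(y)}{m_x(y)},\qquad y\sim m_x=x\phi_1+(1-x)\phi_0 .
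$$

Then $\mathbb E B_x=x$. Since $y_n$ is independent of $\alpha_{1:n-1}$ given $\theta$, the law of $\beta_n$ given $\alpha_{1:n-1}$ is that of $B_x$ with $x=\pi_{n-1}$.

## 3. Decision making policies

A policy is a nondecreasing function $g:[0,1]\to[0,1]$, and a rational agent decides one with probability $g(\beta_n)$. Hence

$$
P(\alpha_n=1\mid\theta,\alpha_{1:n-1},y_n)=\xi\eta+(1-\xi)g(\beta_n). \tag{2}
$$

With a policy we associate the functions

$$
G(b)=\int_0^b g(t)\,dt,\qquad J(x)=\mathbb E\,G(B_x)-G(x).
$$

We call $J(x)$ the value of a signal at the belief $x$. Clearly, $J(0)=J(1)=0$.

### 3.1. Deterministic policy

The agent decides one exactly when $\beta_n>1/2$. Thus $g(b)=\mathbf 1\{b>1/2\}$ and $G(b)=(b-1/2)^+$, where $z^+=\max(z,0)$.

### 3.2. Random policy

The agent draws $\alpha_n\sim\mathrm{Ber}(\beta_n)$. Thus $g(b)=b$ and $G(b)=b^2/2$.

## 4. Analysis

Let $u_n=\mathbb E(\theta-\pi_n)^2$. Given $\alpha_{1:n}$, each of $(\theta-\pi_n)^2$, $\theta(1-\pi_n)$ and $(1-\theta)\pi_n$ has mean $\pi_n(1-\pi_n)$. Therefore

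$$
u_n=\mathbb E[\pi_n(1-\pi_n)]=\tfrac12\,(1-\mathbb E_1\pi_n)=\tfrac12\,\mathbb E_0\pi_n, \tag{3}
$$

and learning under either hypothesis is equivalent to $u_n\to0$.

**Theorem 1.** *For any nondecreasing policy, the numbers $c_n=\mathbb E[\alpha_n(\theta-\pi_{n-1})]$ satisfy*

$$
u_n\le u_{n-1}-c_n^2\qquad\text{and}\qquad c_n\ge(1-\xi)\,\mathbb E J(\pi_{n-1}). \tag{4}
$$

*Proof:* Among all functions of $\alpha_{1:n}$, the conditional mean $\pi_n$ estimates $\theta$ with the least mean square error. Comparing it with $\pi_{n-1}+c_n\alpha_n$ gives

$$
u_n\le\mathbb E(\theta-\pi_{n-1}-c_n\alpha_n)^2=u_{n-1}-2c_n^2+c_n^2\,\mathbb E\alpha_n^2\le u_{n-1}-c_n^2 .
$$

Given $(\alpha_{1:n-1},y_n)$, the state has mean $\beta_n$, and by (2) it is independent of $\alpha_n$. Since $\mathbb E(\beta_n-\pi_{n-1})=0$, the constant $\xi\eta$ in (2) drops out, and

$$
\frac{c_n}{1-\xi}=\mathbb E\big[g(\beta_n)(\beta_n-\pi_{n-1})\big]\ \ge\ \mathbb E\int_{\pi_{n-1}}^{\beta_n}g(t)\,dt=\mathbb E J(\pi_{n-1}). \tag{5}
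$$

The inequality holds because $g$ is nondecreasing, whichever of $\beta_n$ and $\pi_{n-1}$ is larger. $\square$

By (3) and (4), the expected social belief in the true hypothesis never decreases, which is [3, Theorem 1]. We now check that $J$ is positive for the two policies.

### 4.1. Deterministic policy

**Lemma 1.** *Under the deterministic policy and condition (1), $J>0$ on $(0,1)$.*

*Proof:* Since $\mathbb EB_x=x$, the value $J(x)$ equals $\mathbb E(B_x-1/2)^+$ for $x\le1/2$ and $\mathbb E(1/2-B_x)^+$ for $x\ge1/2$. By (1), $B_x$ lies strictly on each side of $1/2$ with positive probability. $\square$

### 4.2. Random policy

**Lemma 2.** *Under the random policy, $J>0$ on $(0,1)$.*

*Proof:* Here $J(x)=\tfrac12\mathbb E(B_x-x)^2$. We have $B_x\ne x$ whenever $\phi_1(y)\ne\phi_0(y)$, and this event has positive probability. $\square$

### 4.3. Asymptotic learning

**Theorem 2.** *In the model of Section 2, let the rational agents use either the deterministic policy with an LLR that is unbounded on both sides, or the random policy. Then*

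$$
\lim_{n\to\infty}\mathbb E_1\pi_n=1\qquad\text{and}\qquad\lim_{n\to\infty}\mathbb E_0\pi_n=0 .
$$

*Proof:* Since $u_n\ge0$, the first inequality in (4) gives $\sum_n c_n^2\le u_0$, so $c_n\to0$.

The function $J(x)=\int G(x\phi_1/m_x)\,m_x\,dy-G(x)$ is continuous on $(0,1)$, because the integrand is continuous in $x$ and is dominated by $\phi_0+\phi_1$. Fix $\varepsilon\in(0,1/2)$. By Lemma 1 or 2, $J$ has a minimum $\delta>0$ on $[\varepsilon,1-\varepsilon]$. Outside this interval, $x(1-x)\le\varepsilon$ and $J(x)\ge0$. Hence $x(1-x)\le\varepsilon+J(x)/\delta$ on all of $[0,1]$, and (3) and (4) yield

$$
u_{n-1}\le\varepsilon+\frac{c_n}{(1-\xi)\delta}\ \longrightarrow\ \varepsilon .
$$

As $\varepsilon$ is arbitrary, $u_n\to0$. Both limits follow from (3). $\square$

The conclusions of [3] about decision errors follow at once. Given its information, a rational agent errs with probability $\min(\beta_n,1-\beta_n)$ under the deterministic policy and $2\beta_n(1-\beta_n)$ under the random one. In both cases its probability of error is at most

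$$
2\,\mathbb E[\beta_n(1-\beta_n)]=2\,\mathbb E(\theta-\beta_n)^2\le2u_{n-1}.
$$

Under the assumptions of Theorem 2, this tends to zero. Counting both types of agents, the probability of a correct decision then tends to $1-\xi\eta$ under $\mathcal H_0$ and to $1-\xi(1-\eta)$ under $\mathcal H_1$.

## 5. Examples

This section is not needed for the proof of Theorem 2.

**Binomial model.** For the binomial signals simulated in [3], the LLR is bounded, and Theorem 2 applies to the random policy. For this policy, and for any data model, the proof also gives a rate. Let $d=\int|\phi_1-\phi_0|\,dy>0$. The identity $(B_x-x)\,m_x=x(1-x)(\phi_1-\phi_0)$ shows that $\mathbb E|B_x-x|=d\,x(1-x)$. The first equality in (5) and the Cauchy–Schwarz inequality then give

$$
c_n=(1-\xi)\,\mathbb E(\beta_n-\pi_{n-1})^2\ge(1-\xi)\,d^2u_{n-1}^2 .
$$

Thus $u_n\le u_{n-1}-\kappa u_{n-1}^4$ with $\kappa=(1-\xi)^2d^4$. By convexity of $u^{-3}$, we have $u_n^{-3}\ge u_{n-1}^{-3}+3\kappa$ as long as $u_n>0$. Consequently,

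$$
1-\mathbb E_1\pi_n=\mathbb E_0\pi_n\le2\,(3\kappa n)^{-1/3}.
$$

We do not claim that the exponent is optimal.

**Gaussian model.** For Gaussian signals with different means and a common variance, the LLR is a nonconstant affine function of $y$. Condition (1) holds, so Theorem 2 applies to both policies.

**Exponential model.** Let $\phi_1(y)=e^{-y}$ and $\phi_0(y)=2e^{-2y}$ for $y\ge0$. The LLR $y-\log2$ is unbounded only from above. In [3], an LLR is called unbounded whenever it is not bounded, although the proof of Lemma 1 there uses both sides. The next proposition shows that the two-sided reading is required, so Theorem 2 covers every case in which the statement in [3] is true. For a counterpart without irrational agents, see [13, Theorem 1].

**Proposition 1.** *If $0<\xi<1$, the policy is deterministic and (1) fails, then neither limit in Theorem 2 holds.*

*Proof:* For some $K>0$, either $\phi_1\le K\phi_0$ almost everywhere or $\phi_0\le K\phi_1$ almost everywhere. Let $C=(0,\frac1{1+K})$ in the first case and $C=(\frac K{1+K},1)$ in the second. When the social belief is in $C$, the decision of a rational agent is almost surely constant. The next decision then has the same law under both hypotheses, so the belief never changes again.

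Because $\xi>0$, every finite decision sequence has positive probability under both hypotheses, and so $0<\pi_n<1$. Suppose that one of the limits holds. By (3), both hold, and therefore some decision sequence $h$ produces a belief $x\in C$. For all later $n$ we have $u_n\ge P(h)\,x(1-x)>0$, which contradicts $u_n\to0$. $\square$

## 6. Conclusions

We derived the asymptotic learning theorem of [3] from the two inequalities in (4). The first is a least-squares comparison that holds for any binary decisions. The second uses only the monotonicity of the policy, and the irrational agents enter it only through the factor $1-\xi$. What remains is the positivity of the value of one signal. This holds for the random policy whenever the signal distributions differ, and for the deterministic policy when the LLR is unbounded on both sides.
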